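# $V$-statistics Without the Variance Ratio Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Central limit theorems for $V$-statistics whose kernel size $k$ grows with the sample size $n$ assume that the first-order projection carries enough of the variance of the kernel. We show that for most data distributions this assumption can be deleted or weakened exponentially. On a sample space with $r+1$ points, every nonconstant $V$-statistic is within Kolmogorov distance $t$ of a normal law, except for a fraction $Ck\sqrt{r/n}/t$ of the distributions. For ensembles of polynomially many bounded base learners with nonvanishing variance, normality persists up to $k+r=o(n/\log^2 n)$. Both thresholds on $k$ are sharp. For mixture families on general sample spaces, the assumption is needed only for the variation of the kernel within components. The central limit theorem of Zhou, Mentch and Hooker, suitably corrected, is the case of a single component.

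*Keywords:* $V$-statistics, asymptotics, Hoeffding decomposition, ensemble methods.

## 1. Introduction

This paper asks when a $V$-statistic of growing degree is asymptotically normal if almost nothing is known about its kernel. Let $\mathcal D=\{Z_1,\dots,Z_n\}$ be an i.i.d. sample from $F$. A kernel $h$ with $k$ arguments defines the statistic
$$
V=n^{-k}\sum_{i_1=1}^n\cdots\sum_{i_k=1}^n h(Z_{i_1},\dots,Z_{i_k}).
$$
When $h$ is the prediction of a base learner at a test point, $V$ is the prediction of an ensemble trained on subsamples drawn with replacement. Bagging and random forests are the standard examples.

For a fixed kernel, normality follows once the first-order projection is nonzero [4, 15]. For a growing kernel, one must also know that this projection is not too small. Zhou, Mentch and Hooker [17] assume
$$
\frac{\zeta_k^*}{n\zeta_1^*}\to0, \tag{1}
$$
where $\zeta_k^*$ is the variance of a composite kernel and $\zeta_1^*$ is the variance of its first-order projection. For a base learner given only as a program, (1) is usually impossible to check. Their result for the original kernel additionally requires $k=o(n^{1/4})$ and $\lim k^2\zeta_1>0$. They leave the case $k^2\zeta_1\to0$ open.

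No theorem can cover every kernel at every $F$, since $(z_1-\mu)(z_2-\mu)$ has a chi-squared limit when $F$ has mean $\mu$. We therefore measure the set of distributions at which normality fails. We let $F$ range over the mixtures of $r+1$ arbitrary components, where $r$ may grow with $n$.

We make four contributions.

- For learners that see only the component of each observation, as with categorical or binned data, we prove a Berry–Esseen bound with no condition on the kernel other than nonconstancy. It gives normality for most $F$ when $k^2r=o(n)$.
- For arbitrary learners, we confine condition (1) to the variance within components. The rest of the kernel needs only a logarithmic condition. Taking $r=0$ recovers the theorem of [17] with the corrections described in Section 2.
- On a fixed finite sample space, we extend the range $k=o(n^{1/4})$ for the original centering and variance to $k=o(n^{1/2})$, for most $F$ and with both variance hypotheses deleted.
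- We show that the thresholds on $k$ are sharp.

The price of these improvements is an exceptional set of distributions, which depends on the kernel.

Section 2 fixes notation and reviews earlier work. Section 3 states the limit theorems, and Section 4 shows their sharpness. Section 5 concludes. All proofs are in Appendix A.

## 2. Related Work on $U$- and $V$-statistics

We first recall Hoeffding's decomposition. For a symmetric square-integrable kernel $\phi$ of degree $k\le n$, put
$$
\phi_j(z_1,\dots,z_j)=\int\phi\,d\big[(\delta_{z_1}-F)\otimes\cdots\otimes(\delta_{z_j}-F)\otimes F^{\otimes(k-j)}\big]. \tag{2}
$$
The $U$-statistic $U$ with kernel $\phi$ is its mean plus $k$ orthogonal components, with variances
$$
v_j=\binom kj^2\binom nj^{-1}\mathbb E\phi_j^2 .
$$
The first component is $\sum_i\xi(Z_i)$, where $\xi=(k/n)\phi_1$. Since $\operatorname{var}\phi=\sum_j\binom kj\mathbb E\phi_j^2$, we have
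$$
\operatorname{var}U\le\frac kn\operatorname{var}\phi,\qquad \sum_{j\ge2}v_j\le\frac{k^2}{n^2}\operatorname{var}\phi. \tag{3}
$$

We allow randomized learners throughout. Let $I_1,\dots,I_k$ be independent uniform indices, let $\omega$ be auxiliary randomness, and set
$$
H=h(Z_{I_1},\dots,Z_{I_k};\omega),\qquad V=\mathbb E[H\mid\mathcal D],\qquad \theta^*=\mathbb EH,\qquad \zeta=\operatorname{var}H .
$$
We assume $\mathbb EH^2<\infty$. The *incomplete* statistic $V_B$ averages $B$ copies of $H$ that are independent given $\mathcal D$. We put $V_\infty=V$.

The main device of [17] writes $V$ as a $U$-statistic. Enlarge $\{I_1,\dots,I_k\}$ uniformly at random to a set $T$ of exactly $k$ indices. Then $T$ is uniform, and $V$ is the $U$-statistic with the composite kernel $\phi^*(Z_T)=\mathbb E[H\mid\mathcal D,T]$. This kernel does not depend on $F$. Write $\zeta_1^*=\mathbb E(\phi_1^*)^2$ and $\zeta_k^*=\operatorname{var}\phi^*\le\zeta$, and define
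$$
\sigma^2=\frac{k^2}{n}\zeta_1^*,\qquad s^2=\frac{k^2}{n}\zeta_1^*+\frac1B\zeta .
$$
Theorem 3.4 in the arXiv version of [17] asserts asymptotic normality under (1). By (3), that condition makes the nonlinear components negligible.

*Remark.* That statement needs two corrections.

First, it is centered at $\theta_k=\mathbb Eh(Z_1,\dots,Z_k)$, whereas the moments of $h$ must be taken on a resample. For standard normal data and $h=k^{-1/2}\sum_i z_i+1\{\text{two arguments coincide}\}$, the ratio in (1) is $k/n$. Yet $\theta^*-\theta_k\asymp\min(1,k^2/n)$ dominates $\sigma=\sqrt{k/n}$ when $n^{1/3}\ll k\ll n$.

Second, conditions of Lindeberg type are needed. For uniform data on $[0,1]$ and $k=\lfloor\sqrt n\rfloor$, the kernel $\sum_i1\{z_i\le k^{-2}\}$ satisfies (1) and has a Poisson limit.

The same variance ratio appears in the Berry–Esseen bounds of Chen and Shao [1] and of Peng, Coleman and Mentch [11], and in the limit theorems of [3]. It has been controlled for particular kernels, including honest trees [16], nearest neighbors [11] and functions of sample means [9]. It can be avoided when the ensemble is so small that Monte Carlo noise dominates, for example when $B=o(n/k)$ [11]. The recent confidence intervals of RoyChowdhury and Lam [12] use $k=o(n^{1/4})$ and a lower bound on the first-order variance. The exponent $1/4$ goes back to Shieh [13].

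Several of our ideas come from other fields. Excluding a small set of distributions follows Le Cam's treatment of superefficiency [8]. The rotation argument in Lemma A.1 is due to Kane [5, 6], who used it for polynomials of Gaussian variables. Its one-dimensional ingredient is classical and can be found in [10].

The closest result in method is that of Kelley and Meka [7], who compare successive derivatives of a polynomial at a Gaussian point, with polynomial losses in the degree. We move the argument to the simplex and treat all Hoeffding components at once, which gives the sharp dependence on $k$. The eigenvalues in Lemma A.3 are those of the Bernstein–Durrmeyer operator [2].

## 3. $V$-statistics

Let $Q_0,\dots,Q_r$ be distributions on any measurable space. For $q$ in the probability simplex, put
$$
F_q=\sum_{a=0}^r q_aQ_a .
$$
We generate $Z_i$ by drawing a label $A_i$ from $q$ and then drawing from $Q_{A_i}$. Let $\Pi$ be the uniform probability measure on the simplex.

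The kernel, the components, $r$, $k$ and $B$ may all depend on $n$. A limit holds *for most $q$* if there are sets $\mathcal E_n$ with $\Pi(\mathcal E_n)\to0$ such that it holds along every sequence $q_n\notin\mathcal E_n$. We write $d_q(X)=\sup_z|\mathbb P_q(X\le z)-\Phi(z)|$. The letter $C$ denotes absolute constants.

### 3.1 Arbitrary Kernels

Call a learner *discrete* if $H$ depends on the data only through the labels. Every learner on a finite sample space is discrete when the $Q_a$ are point masses. So is a learner that first bins its observations, when each $Q_a$ is supported on one bin.

**Theorem 3.1.** *Let $k\le n$. For every discrete learner with nonconstant $V$, and every $0<t\le1$,*
$$
\Pi\Big\{q:\ \sigma=0\ \text{ or }\ d_q\Big(\frac{V-\theta^*}{\sigma}\Big)>t\Big\}\le \frac{Ck}{t}\sqrt{\frac rn}.
$$

*Remark.* The bound involves no variance ratio, no moment bound and no Lindeberg condition. It applies however fast $k^2\zeta_1^*$ tends to zero.

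### 3.2 Larger Subsamples and General Sample Spaces

For a general learner, we separate the variation between labels from the variation within them. Let $\bar\phi=\mathbb E[\phi^*(Z_1,\dots,Z_k)\mid A_1,\dots,A_k]$ and $\xi=(k/n)\phi_1^*$, and define
$$
\zeta^\perp=\mathbb E_q(\phi^*-\bar\phi)^2,\qquad \xi^\perp=\xi(Z_1)-\mathbb E_q[\xi(Z_1)\mid A_1].
$$
Always $\zeta^\perp\le\zeta_k^*$. Both $\zeta^\perp$ and $\xi^\perp$ vanish for discrete learners. Put $M^2=\int\mathbb E_qH^2\,d\Pi$ and
$$
K(L)=\min\big\{k^2r,\ (k+r)\,L\min(r,L)\big\}\quad(1\le L<\infty),\qquad K(\infty)=k^2r .
$$
The following is our main result.

**Theorem 3.2.** *Suppose that $k=o(n)$ and that $L=L_n\in[1,\infty]$ satisfies $K(L)=o(n)$. There are sets $\mathcal E_n$ with $\Pi(\mathcal E_n)\to0$ such that*
$$
\frac{V_B-\theta^*}{\sqrt{\frac{k^2}{n}\zeta_1^*+\frac1B\zeta}}\xrightarrow{d}\mathcal N(0,1)
$$
*along every sequence $q_n\notin\mathcal E_n$ that satisfies the following conditions.*

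- **(C1)** $s>Me^{-L}$.
- **(C2)** $(k/n)^2\zeta^\perp=o(s^2)$, *and* $n\,\mathbb E\big[(\xi^\perp)^2 1\{|\xi^\perp|>\varepsilon s\}\big]=o(s^2)$ *for every* $\varepsilon>0$.
- **(C3)** *Either $B=\infty$, or $B\to\infty$ and $(H-\theta^*)^2/\zeta$ is uniformly integrable.*

*Remark.* Take $r=0$ and $L=\infty$. Then $F=Q_0$ is arbitrary, $\mathcal E_n$ is eventually empty, and the first part of (C2) follows from (1). This is the corrected theorem of [17].

For $r\ge1$, the variance between labels is removed from the numerator of (1). In exchange, it suffices that $(k+r)L^2=o(n)$ for an upper bound $L$ on $\log(M/s)$. For that part of the kernel, the variance ratio enters only through its logarithm.

Since $s^2\ge\zeta/B$, condition (C1) is mild for any ensemble that can be computed.

**Corollary 3.3.** *Let the learner be discrete with $|h|\le1$. Let $B\to\infty$ with $B\le n^c$ for a constant $c\ge1$. Suppose that $k+r=o(n/\log^2n)$, or that $r$ is bounded and $k=o(n/\log n)$. Then for every $\varepsilon>0$,*
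$$
\Pi\Big\{q:\ \zeta\ge\varepsilon,\ \ d_q\Big(\frac{V_B-\theta^*}{s}\Big)>\varepsilon\Big\}\to0 .
$$

*Remark.* Components may be repeated, so these results also apply to small random perturbations of a given distribution. If the $Q_a$ are point masses with average $F_0$, then under $\Pi$ the integral $\int f\,dF_q$ has mean $\int f\,dF_0$ and variance $\operatorname{var}_{F_0}(f)/(r+2)$. In Corollary 3.3, the perturbation need therefore exceed the sampling error only by a factor slightly larger than $\log n$.

For continuous data, finer components reduce $\zeta^\perp$. If the $Q_a$ are uniform on congruent cubes tiling $[0,1]^d$ and $\phi^*$ is Lipschitz, the Poincaré inequality gives $\zeta^\perp\le\pi^{-2}(r+1)^{-2/d}\,\mathbb E\|\nabla\phi^*\|^2$. For estimators that attain the parametric rate, no such condition is needed.

**Theorem 3.4.** *Fix $Q_0,Q_1$ on any sample space and write $q=(1-u,u)$. Let $\psi$ have a nonzero derivative at almost every $u$. Suppose that $k\to\infty$, $k=o(n)$, and $\mathbb E_u(H-\psi(u))^4\le c/k^2$ for all $u$ and $n$. Then $(V-\theta^*)/\sigma\xrightarrow{d}\mathcal N(0,1)$ for most $q$.*

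### 3.3 Comparison With $U$-statistics

Let $\theta_k=\mathbb Eh(Z_1,\dots,Z_k;\omega)$. Let $\zeta_1$ be the first-order variance of $h$ after averaging over $\omega$ and over permutations of its arguments. Theorem 3.3 of [17] uses these parameters and assumes $k=o(n^{1/4})$, $\lim k^2\zeta_1>0$ and the analogue of (1).

**Theorem 3.5.** *Fix a finite sample space and let the $Q_a$ be its point masses. Let $h_1,h_2,\dots$ be any kernels of degrees $1,2,\dots$ for which $\theta_k$ is a nonconstant function of $q$. Let $k=k_n\to\infty$. Then*
$$
\frac{V-\theta_k}{\sqrt{k^2\zeta_1/n}}\xrightarrow{d}\mathcal N(0,1)
$$
*in each of the following senses:*

1. *for most $q$, if $k=o(\sqrt n)$;*
2. *for most $q$, along sequences with $\zeta_1\ge n^{-c}$, if $|h_k|\le1$, $k=o(n/\log n)$ and $c>0$ is fixed;*
3. *for almost every fixed $q$, if $k\le n^{1/4}/\log n$.*

## 4. Sharpness of the Thresholds

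The ranges of $k$ in Theorem 3.1 and Corollary 3.3 cannot be enlarged, even with another centering and scaling.

**Theorem 4.1.** *Let the sample space be $\{0,\dots,r\}$, with $Q_a=\delta_a$. Consider the three cases*

1. $k^2r\asymp n$ *and* $B=\infty$;
2. $r=1$, $k\sim n/\log n$ *and* $B=n^4$;
3. $r=\lceil\log n\rceil$, $k\sim n/\log^2n$ *and* $B=n^4$.

*In each case there are kernels with $|h|\le1$ and a constant $c>0$ with the following property. For all large $n$, on a set of $\Pi$-measure at least $c$, the law of $V_B$ is at Kolmogorov distance at least $c$ from every nondegenerate normal law. In cases 2 and 3, $\zeta\to1$ on that set.*

The first example adapts the product kernels of van Es and Helmers [14].

Condition (C2) cannot be deleted either. Suppose $\varphi=\pm1$ has mean zero under every $Q_a$, and take $h=\varphi(z_1)\varphi(z_2)$ and $B=n^2$. For every $q$, the limit of $nV_B$ is the sum of independent chi-squared and normal variables.

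## 5. Conclusion

We have shown that the variance ratio condition is superfluous for discrete learners at most distributions, and we have found the subsample sizes at which this stops being true. For general learners, it is needed only for the variation within components.

Our results do not decide whether one prescribed distribution is exceptional. That requires information about the kernel. We have also not treated variance estimation. It would be useful to know how many base learners are needed to estimate $s^2$ when (1) fails.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

We need two lemmas. The first says that a polynomial is rarely much smaller than its derivative.

**Lemma A.1.** *Let $P$ be a polynomial map of degree at most $D$ from $\mathbb R^N$, $N\ge2$, to a finite-dimensional real Hilbert space. Let $W$ be uniform on the unit sphere, and let $Y$ be a uniform unit vector orthogonal to $W$. Let $\dot P$ be the derivative of $P$ at $W$ in the direction $Y$, and put $\Gamma^2=\mathbb E[\|\dot P\|^2\mid W]$. Then, for all $T>0$,*
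$$
\mathbb P\big(\Gamma>T\|P(W)\|\big)\le CD/T .
$$

*Proof.* **One variable.** Let $f\not\equiv0$ be a trigonometric polynomial of degree at most $D$, and let $\mu$ be normalized arc length. We claim that
$$
\mu\{|f'|>T|f|\}\le 8D/T. \tag{4}
$$
We may assume $T\ge2D$. Write $f(x)=z^{-D}p(z)$ with $z=e^{ix}$, where $p$ has at most $2D$ zeros $z_j$. Put
$$
G_1(w)=\sum_{|z_j|<1}\frac{1+wz_j}{1-wz_j},\qquad G_2(w)=\sum_{|z_j|\ge1}\frac{z_j+w}{z_j-w}.
$$
Both have nonnegative real part in the unit disc, and $G_1(0)+G_2(0)\le2D$. From $f'/f=i\big(-D+\sum_j z/(z-z_j)\big)$ we get
$$
|f'/f|\le D+\tfrac12|G_1(\bar z)|+\tfrac12|G_2(z)| .
$$
For $y>0$, the bounded harmonic function $\operatorname{Re}\big(G_l/(G_l+y)\big)$ is nonnegative, and it is at least $1/2$ where $|G_l|\ge y$. The mean value property gives $\mu\{|G_l|\ge y\}\le2G_l(0)/y$. Taking $y=T/2$ proves (4).

**Scalar $P$.** For each $x$, the pair $(W\cos x+Y\sin x,\,-W\sin x+Y\cos x)$ has the law of $(W,Y)$. Apply (4) to $f(x)=P(W\cos x+Y\sin x)$ and average. This gives
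$$
\mathbb P(|\dot P|>T|P(W)|)\le8D/T .
$$

**General $P$.** Let $G$ be an independent standard Gaussian vector in the target space, and put $X=\langle G,\dot P\rangle$. Linear forms in a uniform unit vector have kurtosis at most $3$. Hence Minkowski's inequality gives $\mathbb E[\|\dot P\|^4\mid W]\le3\Gamma^4$. It follows that $\mathbb E[X^2\mid W]=\Gamma^2$ and $\mathbb E[X^4\mid W]\le9\Gamma^4$.

Suppose $\Gamma>T\|P(W)\|$. The Paley–Zygmund inequality gives $\mathbb P(|X|>\Gamma/2\mid W)\ge1/16$. Also $\mathbb P(|\langle G,P(W)\rangle|>3\|P(W)\|\mid W)\le1/32$. So, with conditional probability at least $1/32$,
$$
|X|>(T/6)\,|\langle G,P(W)\rangle| .
$$
By the scalar case, applied given $G$, the last event has unconditional probability at most $48D/T$. ∎

**Lemma A.2.** *Let $U$ be a $U$-statistic of degree $D\le n/2$ on an alphabet of $m\ge2$ letters, and let $q$ be uniform on the simplex. For $0<t\le1$,*
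$$
\Pi\Big\{\sum_{j\ge2}jv_j+\sum_a\xi(a)^2>t^2v_1\Big\}\le\frac{CD}{t}\sqrt{\frac mn}.
$$

*Proof.* Let $W$ be uniform on the unit sphere of $\mathbb C^m=\mathbb R^{2m}$. Then $q_a=|W_a|^2$ has law $\Pi$. Put $c_j=\binom Dj^2/\binom nj$. For $1\le j\le D$ and each $j$-tuple of letters $\mathbf a$, define
$$
P_{j,\mathbf a}(W)=\sqrt{c_j}\;W_{a_1}\cdots W_{a_j}\,\phi_j(\mathbf a).
$$
By (2), $\phi_j(\mathbf a)$ is a polynomial of degree at most $D$ in $q$. Thus $P$ is a real polynomial map of degree at most $3D$, and $\|P(W)\|^2=\sum_{j\ge1}v_j$.

We now bound $\Gamma$ from below. Expectations are over $Y$ given $W$. Write $\overline{W_a}Y_a=x_a+iy_a$. Then $\dot q_a=2x_a$, and
$$
\mathbb Ex_ax_b=\frac{q_a\delta_{ab}-q_aq_b}{2m-1},\qquad \mathbb Ey_ay_b=\frac{q_a\delta_{ab}}{2m-1}. \tag{5}
$$
Put $\alpha_{\mathbf a}=\sum_lx_{a_l}/q_{a_l}$ and $\beta_{\mathbf a}=\sum_ly_{a_l}/q_{a_l}$. The product rule gives
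$$
|\dot P_{j,\mathbf a}|^2=c_j\,q_{a_1}\cdots q_{a_j}\Big[\big(\dot\phi_j(\mathbf a)+\alpha_{\mathbf a}\phi_j(\mathbf a)\big)^2+\beta_{\mathbf a}^2\phi_j(\mathbf a)^2\Big]. \tag{6}
$$
By (5), $\mathbb E\alpha_{\mathbf a}^2\le\mathbb E\beta_{\mathbf a}^2$. Therefore, with norms taken in $L^2(q^{\otimes j})$,
$$
\sum_jc_j\,\mathbb E\|\dot\phi_j\|^2\le2\Gamma^2. \tag{7}
$$

For $j<D$, differentiate (2) and use $\sum_b\dot q_b=0$:
$$
\dot\phi_j(\mathbf a)=(D-j)\sum_b\dot q_b\,\phi_{j+1}(\mathbf a,b)-\sum_{l=1}^j\sum_b\dot q_b\,\phi_j(a_1,\dots,a_{l-1},b,a_{l+1},\dots,a_j).
$$
The first term has mean zero in every $a_l$. Each remaining term is constant in some $a_l$, so it is orthogonal to the first. Using (5),
$$
\mathbb E\|\dot\phi_j\|^2\ge\frac{4(D-j)^2}{2m-1}\|\phi_{j+1}\|^2 .
$$
Now $c_j(D-j)^2=(j+1)(n-j)c_{j+1}$ and $n-j\ge n/2$. Thus (7) yields $\sum_{j\ge2}jv_j\le2m\Gamma^2/n$.

Keeping only the terms with $j=1$ and $\beta^2$ in (6) gives $\Gamma^2\ge n\sum_a\xi(a)^2/(2m-1)$. Altogether,
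$$
\mathcal R:=\sum_{j\ge2}jv_j+\sum_a\xi(a)^2\le4m\Gamma^2/n .
$$
Apply Lemma A.1 with $T^2=t^2n/(8m)$. Outside a set of the stated measure, $\mathcal R\le\frac{t^2}{2}\|P\|^2\le\frac{t^2}{2}(v_1+\mathcal R)$. Since $t\le1$, this gives $\mathcal R\le t^2v_1$. ∎

*Proof of Theorem 3.1.* We use the following consequence of [1, Theorem 2.1]. Let $S=\sum_ig_i(X_i)$ be a sum of independent centered terms with variance one. Let $R$ be a function of $(X_1,\dots,X_n)$, and let $R_i$ be a function of $(X_j)_{j\ne i}$. Then
$$
\sup_z|\mathbb P(S+R\le z)-\Phi(z)|\le6.1\sum_i\mathbb E|g_i|^3+\mathbb E|SR|+\sum_i\mathbb E|g_i(R-R_i)| .
$$

Nonconstancy forces $r\ge1$, and the theorem is trivial if $k>n/2$. Otherwise apply Lemma A.2 to $V$, with $D=k$ and $m=r+1$. Take an interior $q$ outside the exceptional set. Then $v_1=\sigma^2>0$, since otherwise $V$ would have variance zero.

Let $g_i=\xi(A_i)/\sigma$, let $R$ be the nonlinear part of $V$ divided by $\sigma$, and let $R_i=\mathbb E[R\mid A_j,\,j\ne i]$. Then $|g_i|\le t$ and $\mathbb ER^2\le t^2$. Also
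$$
\sum_i\mathbb E(R-R_i)^2=\sum_{j\ge2}jv_j/\sigma^2\le t^2 .
$$
By Cauchy–Schwarz, the Kolmogorov distance is at most $8.1t$. Rescaling $t$ finishes the proof. ∎

### A.2 Proof of Theorem 3.2 and Corollary 3.3

We first approximate a statistic of degree $k$ by one of lower degree.

**Lemma A.3.** *Let $U$ have a kernel $\phi$ of degree $k\le n/2$ on $m$ letters, and let $D\ge1$ be an integer. There is a $U$-statistic $U'$ of degree $\min(D,k)$, not depending on $q$, such that*
$$
\int\mathbb E_q(U-U')^2\,d\Pi\le\exp\Big(-\frac{D(m+D)}{2(2k+m)}\Big)\int\mathbb E_q\phi^2\,d\Pi .
$$

*Proof.* Let $\mathcal P_l$ be the polynomials of degree at most $l$ on the simplex, and let $\mathcal H_l=\mathcal P_l\ominus\mathcal P_{l-1}$ in $L^2(\Pi)$. Let $S_Nf$ be the posterior mean of $f(q)$ given $N$ labels, under the prior $\Pi$. Put $T_Nf(q)=\mathbb E_qS_Nf$. Then $\langle T_Nf,g\rangle=\mathbb E[S_Nf\,S_Ng]$, so $T_N$ is self-adjoint.

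For a monomial $q^\gamma$ of degree $l\le N$ and label counts $N_a$,
$$
S_Nq^\gamma=\frac{\prod_a(N_a+1)\cdots(N_a+\gamma_a)}{(N+m)\cdots(N+m+l-1)} .
$$
The factorial moments of the multinomial law show that $T_Nq^\gamma-\lambda_{N,l}\,q^\gamma\in\mathcal P_{l-1}$, where
$$
\lambda_{N,l}=\prod_{i=0}^{l-1}\frac{N-i}{N+m+i}.
$$
By self-adjointness, $T_N$ acts on $\mathcal H_l$ as multiplication by $\lambda_{N,l}$.

Write $\mathbb E_q\phi=\sum_{l\le k}f_l(q)$ with $f_l\in\mathcal H_l$. For $N\ge k$, the statistic $\sum_lS_Nf_l/\lambda_{N,l}$ is symmetric and unbiased for $\mathbb E_q\phi$. By completeness of the counts, it equals $\phi$ when $N=k$ and equals $U$ when $N=n$. Under the joint law its summands are orthogonal, with second moments $\|f_l\|^2/\lambda_{N,l}$.

Let $U'$ keep the terms of $U$ with $l\le D$. It is the $U$-statistic for a polynomial of degree at most $\min(D,k)$. For $D<l\le k$,
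$$
\frac{\lambda_{k,l}}{\lambda_{n,l}}=\prod_{i=0}^{l-1}\Big(1-\frac{(n-k)(m+2i)}{(n-i)(k+m+i)}\Big)\le\exp\Big(-\frac{l(m+l-1)}{2(2k+m)}\Big).
$$
Multiplying by $\|f_l\|^2/\lambda_{k,l}$ and summing over $l>D$ proves the claim. ∎

Write $\|\cdot\|_q$ for the $L^2$ norm under $q$. For a statistic $U$ of the labels, define
$$
\Delta_q(U)=\inf_{\eta:\ \mathbb E_q\eta(A_1)=0}\Big\{\max_a|\eta(a)|+\Big\|U-\mathbb E_qU-\sum_i\eta(A_i)\Big\|_q\Big\}.
$$
This is a seminorm in $U$, and it is at most $\|U\|_q$.

**Lemma A.4.** *Let $U$ have a kernel $\phi$ of degree $k\le n/2$ on $r+1$ letters, with $\int\mathbb E_q\phi^2\,d\Pi\le M^2$. For $0<t\le1$ and $1\le L\le\infty$,*
$$
\Pi\big\{\Delta_q(U)>t\sqrt{v_1}+Me^{-L}\big\}\le\frac Ct\sqrt{\frac{K(L)}n}+e^{-L}.
$$

*Proof.* If $r=0$, then $\Delta_q(U)=0$, so assume $r\ge1$. For $U'$ of degree at most $\min(D,k)$ on $m$ letters, Lemma A.2 with $t/2$ gives
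$$
\Pi\big\{\Delta_q(U')>t\sqrt{v_1(U')}\big\}\le \frac Ct\sqrt{\frac{mD^2}{n}}. \tag{8}
$$
Taking $U'=U$ proves the bound with $k^2r$ in place of $K(L)$.

Now let $L<\infty$, and suppose that
$$
D(m+D)\ge10L(2k+m). \tag{9}
$$
Take $U'$ from Lemma A.3. By Markov's inequality, $2\|U-U'\|_q\le Me^{-L}$ outside a set of measure $4e^{-3L}\le e^{-L}$. Off this set and the set in (8),
$$
\Delta_q(U)\le t\sqrt{v_1(U')}+\|U-U'\|_q\le t\sqrt{v_1(U)}+Me^{-L}.
$$
The choice $m=r+1$, $D=\lceil\sqrt{10L(2k+m)}\rceil$ satisfies (9), with $mD^2\le Cr(k+r)L$.

It remains to obtain $(k+r)L^2$. Draw $k$ auxiliary labels from $q$, with counts $N_a$. Given these counts, $q$ is Dirichlet with parameters $1+N_a$. Split letter $a$ into $1+N_a$ copies. This Dirichlet law is the image, under merging of copies, of the uniform law on the simplex with $m=r+1+k$ letters.

Regard $U$ as a statistic of the refined labels. This changes neither $v_1$ nor $\Delta_q(U)$. For the latter, note that averaging $\eta$ over the copies of each letter, with their conditional probabilities, increases neither term in the definition.

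Apply (8) and Lemma A.3 conditionally on the counts, and then average over the counts. The conditional second moments of $\phi$ average to at most $M^2$, so the preceding argument applies unchanged. Since $m\ge k$, the choice $D=\lceil30L\rceil$ satisfies (9), with $mD^2\le C(k+r)L^2$. ∎

*Proof of Theorem 3.2.* **Between labels.** The statistic $\bar V=\mathbb E[V\mid A_1,\dots,A_n]$ is a $U$-statistic whose kernel $\bar\phi$ does not depend on $q$. By Jensen's inequality, $\int\mathbb E_q\bar\phi^2\,d\Pi\le M^2$ and $v_1(\bar V)\le\sigma^2\le s^2$.

Choose $\gamma=\gamma_n\to\infty$ with $\gamma^4K(L)=o(n)$. Let $\mathcal E_n$ be the exceptional set of Lemma A.4 for $\bar V$, with parameters $t=1/\gamma$ and $\gamma L$. Since $K(\gamma L)\le\gamma^2K(L)$, we have $\Pi(\mathcal E_n)\to0$. For $q_n\notin\mathcal E_n$, condition (C1) gives
$$
\Delta_{q_n}(\bar V)\le s\big(1/\gamma+e^{1-\gamma}\big)=o(s).
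$$

**Within labels.** The difference $V-\bar V$ is a centered $U$-statistic in the pairs $(A_i,Z_i)$. Its linear terms are copies of $\xi^\perp$. By (3) and (C2), its nonlinear part has $L^2$ norm $o(s)$. Truncate $\xi^\perp$ at $\varepsilon_ns$ and recenter, where $\varepsilon_n\to0$ slowly. By (C2), this changes the linear part by $o(s)$ in $L^2$.

Combining the two steps,
$$
V-\theta^*=\sum_i\eta(A_i,Z_i)+R,\qquad \mathbb E\eta=0,\quad \|\eta\|_\infty=o(s),\quad \|R\|_2=o(s).
$$
Projecting onto linear statistics shows that $\sqrt n\,\|\eta\|_2=\sigma+o(s)$. A second-order expansion of the characteristic function then gives, for each real $x$,
$$
\mathbb Ee^{ix(V-\theta^*)/s}-e^{-x^2\sigma^2/(2s^2)}\to0. \tag{10}
$$
This settles the case $B=\infty$.

**Monte Carlo error.** Let $X=(H-\theta^*)/\sqrt\zeta$. For any $f$, the conditional mean $\mathbb E[f(X)\mid\mathcal D]$ is a complete $V$-statistic. By (3), its variance is at most $(k/n)\operatorname{var}f(X)$.

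Apply this to $X$ and to $\min(X^2,b)$, and let $b\to\infty$ using uniform integrability. We obtain $\mathbb E[X\mid\mathcal D]\to0$ and $\mathbb E[X^2\mid\mathcal D]\to1$ in probability. Uniform integrability also gives $\mathbb E[X^21\{|X|>\varepsilon\sqrt B\}\mid\mathcal D]\to0$ in probability. Since $\zeta/B\le s^2$, Lindeberg's theorem applied given $\mathcal D$ yields
$$
\mathbb E\big[e^{ix(V_B-V)/s}\mid\mathcal D\big]-e^{-x^2\zeta/(2Bs^2)}\to0
$$
in probability. Multiply by $e^{ix(V-\theta^*)/s}$, take expectations, and use (10). ∎

*Proof of Corollary 3.3.* Take $L=c\log n$, so that $K(L)=o(n)$. Along any sequence with $\zeta\ge\varepsilon$, we eventually have $s\ge\sqrt\varepsilon\,n^{-c/2}>Me^{-L}$. Condition (C2) is trivial, and (C3) holds by boundedness. If the claim failed, then along a subsequence we could choose $q_n\notin\mathcal E_n$ with $\zeta\ge\varepsilon$ and distance greater than $\varepsilon$. This contradicts Theorem 3.2. ∎

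### A.3 Proof of Theorem 3.4

*Proof.* The function $\theta^*(u)=\mathbb E_u\bar\phi$ is a polynomial. Fix $u\in(0,1)$ with $\psi'(u)\ne0$, and put $\ell(a)=(a-u)/(u(1-u))$. For complex $w$, define
$$
f_n(w)=\sqrt k\,\big(\theta^*(u+w/\sqrt k)-\psi(u)\big)=\sqrt k\;\mathbb E_u\Big[(\bar\phi-\psi(u))\prod_{i\le k}\big(1+w\ell(A_i)/\sqrt k\big)\Big].
$$
Cauchy–Schwarz gives $|f_n(w)|\le c^{1/4}\exp\{|w|^2/(2u(1-u))\}$. For real $w$, the hypothesis gives $\limsup_n|f_n(w)-\psi'(u)w|\le c^{1/4}$.

By Montel's theorem, every subsequence of $(f_n)$ has a further subsequence converging locally uniformly to an entire function. The limit is nonconstant, so its derivative has isolated zeros. Put $p=k/n$. It follows that the Lebesgue measure of $\{w\in[0,1]:|f_n'(w)|\le p^{1/16}\}$ tends to zero.

Since $f_n'(w)=\theta^{*\prime}(u+w/\sqrt k)$, integrating over $u$ shows that $\Pi\{|\theta^{*\prime}|\le p^{1/16}\}\to0$. Moreover, $\theta^{*\prime}(u)=k\,\mathbb E_u[\phi_1^*(Z_1)\ell(A_1)]$. Hence, outside a set of vanishing measure,
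$$
n\sigma^2\ge u(1-u)\,\theta^{*\prime}(u)^2\ge p^{1/4}.
$$
There, (3) bounds the variance of the nonlinear part by $\sqrt c\,p/n=o(\sigma^2)$.

Finally, let $d_1,\dots,d_k$ be the Doob martingale differences of $\phi^*$. Then $\phi_1^*(Z_i)=\mathbb E[d_i\mid Z_i]$. Jensen's and Burkholder's inequalities give
$$
k\,\mathbb E(\phi_1^*)^4\le\mathbb E\Big(\sum_id_i^2\Big)^2\le Cc/k^2 .
$$
Thus $n\mathbb E\xi^4/\sigma^4\le Cc\,p^{1/2}\to0$, and Lyapunov's theorem applies. ∎

### A.4 Proof of Theorem 3.5

*Proof.* Let $\phi$ be $h_k$ averaged over $\omega$ and over permutations. Let $U$, $v_j$ and $\xi$ refer to this kernel, so that $v_1=k^2\zeta_1/n$. Let $\hat q$ be the empirical distribution and put $\chi^2=\sum_a(\hat q_a-q_a)^2/q_a$. Then $\mathbb E\chi^2=r/n$.

Expanding $V=\int\phi\,d\hat q^{\otimes k}$ around $q$ gives
$$
V=\theta_k+\sum_{j=1}^k\binom kj\int\phi_j\,d(\hat q-q)^{\otimes j}.
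$$
The term $j=1$ is $\sum_i\xi(Z_i)$. Two applications of Cauchy–Schwarz give
$$
\Big|V-\theta_k-\sum_i\xi(Z_i)\Big|\le\sum_{j\ge2}\sqrt{v_j\tbinom nj}\;\chi^j\le\Big(\sum_{j\ge2}v_j\Big)^{1/2}e^{n\chi^2/2}.
$$
Since $r$ is fixed, the right side is $O_P(\Delta_q(U))$. As in (10), it suffices to show that $\Delta_q(U)=o(\sqrt{v_1})$. Note that $v_1>0$ almost everywhere, because $\theta_k$ is a nonconstant polynomial.

For parts 1 and 2, use Lemma A.4 with $t\to0$ slowly. Take $L=\infty$ in part 1 and $L=(c+1)\log n$ in part 2.

For part 3, apply Lemma A.2 with $t=1$ at the sample size $n_k=\lceil k^4\log^3k\rceil$. The exceptional measures are $O(k^{-1}\log^{-3/2}k)$, which is summable. By Borel–Cantelli, almost every $q$ satisfies $\sum_{j\ge2}v_j\le v_1$ at sample size $n_k$ for all large $k$.

Passing from $n_k$ to $n\ge n_k$ multiplies $v_j/v_1$ by $\binom{n_k-1}{j-1}/\binom{n-1}{j-1}\le n_k/n$. This tends to zero when $k\le n^{1/4}/\log n$. Also $\max_a\xi(a)^2\le v_1/(n\min_aq_a)$. Hence $\Delta_q(U)=o(\sqrt{v_1})$. ∎

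### A.5 Proof of Theorem 4.1

*Proof.* The normal laws, together with the point masses, form a weakly closed set. Kolmogorov distance is affine invariant and dominates Lévy distance. It therefore suffices to keep a multiple of $V_B$ at positive Lévy distance from this set.

**Case 1.** Take $h=\prod_i1\{z_i=0\}$, so that $V=\hat q_0^{\,k}$. The set $\{1/4\le rq_0\le1/2\}$ has measure bounded away from zero. Consider any sequence of $q$ in it, and pass to subsequences as needed.

If $k\to\infty$, then $nq_0\asymp k^2$ and $k(\hat q_0/q_0-1)$ has a nondegenerate normal limit. Thus $V/q_0^k$ has a lognormal limit. If $k$ is bounded, then $\mathbb P(V=0)$ is bounded away from zero, so $V$ is far from every continuous law in Kolmogorov distance.

**The kernel for cases 2 and 3.** Put
$$
L=\lceil\log n\rceil,\qquad \kappa=k/2,\qquad w=\sqrt{L/\kappa},\qquad \nu=\kappa\sin w .
$$
In both cases $\nu^2/n\sim1/(2r)$. The learner draws $J\sim\mathrm{Poisson}(\kappa)$ and counts the occurrences $N_a$ of each letter among its first $\min(J,k)$ arguments. It outputs a random sign with mean $\prod_{a=1}^r\cos(wN_a)$.

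Without the cap at $k$, the counts would be independent Poisson variables given the data. Since $\mathbb P(J>k)\le e^{-k/6}$,
$$
V_B=g(\hat q)+O_P(n^{-2}),\qquad g(x)=e^{-\kappa(1-\cos w)(1-x_0)}\prod_{a=1}^r\cos(\nu x_a). \tag{11}
$$
Here $\kappa(1-\cos w)\sim L/2$. The exponential factor is at least $e^{-L/2}$, and its values at $\hat q$ and $q$ have ratio $1+o_P(1)$. For $q_0\le3/4$ it tends to zero, so $\theta^*\to0$ and $\zeta\to1$.

**Case 2.** Take $q_1\in[1/4,3/4]$ and divide $V_B$ by the exponential factor at $q$. Every subsequential limit has the form $\cos(\vartheta+\tau G)$, with $G$ standard normal and $\tau>0$. This is bounded and nonconstant, hence not normal.

**Case 3.** Put $b_a=|\tan(\nu q_a)|\,\nu\sqrt{q_a/n}$ for $1\le a\le r$, and fix a small $\varepsilon>0$. We first show that the following event has $\Pi$-measure bounded away from zero:

- two of the $b_a$ lie in $[1,2]$, and the squares of the others sum to at most $\varepsilon^2$;
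- $r^{-3}\le q_a\le r^{-1/2}$ for all $a$;
- $|g(q)|\ge e^{-3L/2}$.

Generate $q'\sim\Pi$ by normalizing independent standard exponentials $E_0,\dots,E_r$. Tile the coordinates $(q_1,\dots,q_r)$ by grid cubes of side $\pi/\nu$. If the cube containing $q'$ lies in the simplex, redraw $q$ uniformly in it. Otherwise put $q=q'$. Then $q\sim\Pi$, and the second alternative has probability at most $\pi r^2/\nu\to0$.

Thus, outside an event of vanishing probability, the phases $\nu q_a\bmod\pi$ agree with independent uniforms that are also independent of the $E_a$. The second requirement holds with probability tending to one. So does the third, because $\log|\cos|$ has mean $-\log2>-1$.

Uniformly in $a$, we have $b_a=(1+o_P(1))X_a/r$. Here $X_a=T_a\sqrt{E_a/2}$, and the $T_a$ are absolute values of independent Cauchy variables. Hence $\mathbb P(X_a>x)\sim\gamma/x$ for some $\gamma>0$.

Let $\delta=\varepsilon^2/(4\gamma)$. The probability that exactly two of the $X_a/r$ lie in $(1.1,1.9)$, while all others are at most $\delta$, has a positive limit. Given this event, the expected sum of squares of the others tends to $\gamma\delta=\varepsilon^2/4$. Markov's inequality proves the claim about the measure.

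Now fix $q$ in this event and put $e_a=\nu(\hat q_a-q_a)$. Then $\sum_a\mathbb Ee_a^2\le\nu^2/n\to0$. By (11),
$$
\frac{V_B}{g(q)}=(1+o_P(1))\prod_{a=1}^r\big(1-\tan(\nu q_a)\tan e_a\big)+o_P(1).
$$
Let $y_a=\tan(\nu q_a)e_a$. Replacing $\tan e_a$ by $e_a$ changes the factors by a total of $O(\max_a|y_a|\sum_ae_a^2)=o_P(1)$.

For sums over the indices other than the two distinguished ones, the multinomial covariance gives $\mathbb E(\sum y_a)^2\le\varepsilon^2$ and $\mathbb E\sum y_a^2\le\varepsilon^2$. The product of these factors is therefore $1+O(\sqrt\varepsilon)$ with probability at least $1-2\varepsilon-o(1)$.

The product of the two distinguished factors is asymptotically distributed as
$$
(1+bG)(1+b'G'),\qquad b,b'\in[1,2],
$$
where $G,G'$ are independent standard normals. These laws form a compact family, and each has third central moment $6b^2b'^2\ne0$. The family is thus at positive Lévy distance from the normal laws and point masses. Choosing $\varepsilon$ small enough completes the proof. ∎
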